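# A Three-Index Theorem for Quantile Partial Effects of Finite Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The Quantile Partial Effect (QPE) is the gradient of a conditional quantile with respect to the causes. Recent work generalizes additive and heteroscedastic noise models by placing the QPE in the span of $k$ known basis functions. With many causes, this appears to give the conditional law $k$ degrees of freedom. We prove that it has at most three, however large $k$ is: the conditional Fisher information has rank at most three, and locally three conditional quantiles determine all the others. The bound is sharp. It holds for every basis when the law has a closed form, as in normalizing flows and mixture density networks. It also holds for every law when the basis is algebraic or exponential-polynomial. The theorem extends Lie's bound on Lie algebras of vector fields on the line to spans that need not be closed under brackets. For causal discovery, it implies that one $4\times4$ determinant per cause excludes reverse models of all finite ranks at once. This last result needs neither a known basis nor a closed form.

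## 1 Introduction

Conditional independence identifies a causal graph only up to Markov equivalence. Functional Causal Models (FCMs) orient further edges by restricting mechanisms. The main examples are additive noise models (ANM; Hoyer et al., 2008), post-nonlinear models (PNL; Zhang & Hyvärinen, 2009) and heteroscedastic noise models (HNM; Immer et al., 2023). In each of them, the causes act through one or two scalar summaries, which we call *indices*.

Xi et al. (2025) and Chen et al. (2026a) proposed a common generalization. Chen et al. require every component of the QPE to lie in the span of finitely many functions of the effect. They identify the effect when this basis is known and certain Wronskians built from it do not vanish. They leave two problems open: removing the fixed basis, and finding an interpretable information measure for multivariate discovery. Both depend on what a finite span implies when there are many causes.

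We show that it implies at most three indices (Theorem 3.4), under any one of three broad hypotheses. A larger basis allows more complicated conditional shapes, but it never supplies a fourth index. In particular, these models do not become universal approximators as the basis grows (Corollary 3.6). To our knowledge, the bound was previously available only for spans closed under Lie brackets (Lie, 1880) and, in the language of foliations, for polynomials (Cerveau et al., 2007).

The number of indices is the rank of a Fisher information matrix, so it can be read from the score without choosing a basis. We prove that a pair of variables with finite spans in both directions automatically meets one of our hypotheses (Theorem 4.1). This gives an identifiability condition of fixed differential order that covers all bases of all sizes (Corollaries 4.3 and 4.5).

## 2 Preliminaries

**Notation and General Assumptions.** Let $\boldsymbol X=(X_1,\dots,X_d)$ and $Y$ have joint density $p$. Write $F$ and $Q$ for the conditional CDF and quantile function of $Y$ given $\boldsymbol X$. We abbreviate $\partial/\partial x_i$ to $\partial_i$ and use primes for $y$-derivatives. Densities are strictly positive. Densities, their marginals and conditional CDFs are real-analytic. Differentiation under the integral sign is permitted, and scores have finite conditional second moments.

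**Quantile Partial Effect.** The QPE has components
$$\psi_i(\boldsymbol x,y)=\partial_iQ(\tau\mid\boldsymbol x)\big|_{\tau=F(y\mid \boldsymbol x)}=-\partial_iF/F'.$$
It satisfies the continuity equation (Xi et al., 2025; Chen et al., 2026a)
$$\partial_i\log p+\psi_i\,\partial_y\log p+\psi_i'=\partial_i\log p_{\boldsymbol X}.\tag{1}$$

**Conditional Fisher Information.** Let
$$\boldsymbol I(\boldsymbol x)=\operatorname{Cov}(\nabla_{\boldsymbol x}\log p\mid \boldsymbol X=\boldsymbol x).$$
Its expected diagonal is the difference between joint and marginal Fisher informations that Chen et al. (2026a) relate to the QPE. We use its rank, which is unchanged by coordinatewise diffeomorphisms.

## 3 QPE with Many Causes

### 3.1 The Index Number and Equivalent Concepts

**Definition 3.1.** The *QPE rank* and the *index number* of $Y\mid\boldsymbol X$ are
$$k=\dim\operatorname{span}\{\psi_i(\boldsymbol x,\cdot):\text{all }i\text{ and all }\boldsymbol x\},\qquad r=\max_{\boldsymbol x}\,\dim\operatorname{span}\{\psi_i(\boldsymbol x,\cdot):\text{all }i\}.$$

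Finite QPE rank means that $\psi_i=\sum_{j=1}^kc_{ij}(\boldsymbol x)\phi_j(y)$ for some basis $\boldsymbol\phi$. This is the finite-span assumption of Chen et al. (2026a), without the requirement that $\boldsymbol\phi$ be known. The index number is then the maximal rank of the matrix $(c_{ij})$, so $r\le\min(d,k)$.

**Proposition 3.2.** The index number equals each of the following:

- the maximal rank of $\boldsymbol I(\boldsymbol x)$;
- the maximal dimension of $\operatorname{span}\{\partial_i\partial_y\log p(\boldsymbol x,\cdot):1\le i\le d\}$.

Near each point of a dense open set, there are levels $\tau_1,\dots,\tau_r$ and a function $G$ such that
$$Q(\tau\mid\boldsymbol x)=G\big(\tau,Q(\tau_1\mid\boldsymbol x),\dots,Q(\tau_r\mid\boldsymbol x)\big)\quad\text{for all }\tau.$$

### 3.2 Three Indices under a Finite Linear Span

Put $[f,g]=fg'-f'g$. Equality of the mixed partial derivatives of $Q$ gives
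$$\partial_i\psi_j-\partial_j\psi_i+[\psi_i,\psi_j]=0.\tag{2}$$
If $\operatorname{span}(\boldsymbol\phi)$ were closed under this bracket, Lie's theorem would give $k\le3$. Equation (2) is much weaker, because it only brackets functions taken at the same $\boldsymbol x$. Indeed, $k$ can be arbitrarily large (Table 1).

**Table 1:** QPE ranks and index numbers.

| Model | QPE rank | Index number |
|---|---|---|
| ANM, PNL-ANM | $\le1$ | $\le1$ |
| HNM, PNL-HNM | $\le2$ | $\le2$ |
| Example A.2, for any $m\ge1$ | $2m+2$ | $3$ |
| Any model covered by Theorem 3.4 | any finite $k$ | $\le3$ |

The next definition makes "closed form" precise.

**Definition 3.3.** An analytic function $u(\boldsymbol x,y)$ is *tame* if, on some open box, it satisfies a nontrivial polynomial equation $P(u,u',\dots,u^{(m)})=0$ whose coefficients are finite sums of products $a(\boldsymbol x)b(y)$ of analytic functions. The law of $Y\mid\boldsymbol X$ is tame if, on some box, $F=G(u)$ for a tame $u$ with $u'\ne0$ and some function $G$.

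Equivalently, the $y$-derivatives of $u$ have finite transcendence degree over the field generated by such products. Tameness is therefore preserved by arithmetic and by integration in $y$. It is also preserved by composition with $\exp$, $\log$, $\tanh$, $\operatorname{erf}$ or any other solution of an algebraic ODE. Tame laws include all the FCMs above, mixture density networks, exponential families, and flows whose transformer is built from these operations. The conditioner and the noise law can be arbitrary.

**Theorem 3.4 (Three Indices).** Let $Y\mid\boldsymbol X$ have finite QPE rank, with basis $\boldsymbol\phi$. Then $r\le3$ if any one of the following holds.

1. The law of $Y\mid\boldsymbol X$ is tame.
2. The basis is *exponential-polynomial*: each $\phi_j$ is a finite sum of terms $P(y)e^{q(y)}$ with $P,q\in\mathbb C[y]$.
3. The basis is *algebraic*: for some local change of variable $t=t(y)$, each $\phi_j(y)t'(y)$ is an algebraic function of $t$.

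Case 1 places no restriction on the basis, and cases 2 and 3 place none on the coefficients. Case 2 covers polynomial, Fourier and Gaussian radial bases. Case 3 covers rational bases. With $t=e^{y/N}$, it also covers one-hidden-layer sigmoid or tanh networks of any width with rational input weights. The proof is local, so it applies on any box where $F$ is analytic and $F'>0$.

For Gaussian radial bases the bound is smaller still.

**Corollary 3.5.** Suppose the QPE lies in the span of finitely many polynomials and Gaussian functions $e^{-a(y-b)^2}$ with $a>0$. Then either the QPE is polynomial in $y$, or $r=1$.

The bound also survives passage to limits.

**Corollary 3.6.** If $Y\mid\boldsymbol X$ has index number at least four, there are a compact set $B$ and $\varepsilon>0$ such that $\sup_B|F-\tilde F|\ge\varepsilon$ for every conditional CDF $\tilde F$ covered by Theorem 3.4. Neither $B$ nor $\varepsilon$ depends on the basis of $\tilde F$ or on its size.

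## 4 The Index Number for Multivariate Causal Discovery

### 4.1 Cause-Effect Identifiability without a Basis

Identifiability fails only when two directions both have finite rank. In that situation no additional hypothesis is needed.

**Theorem 4.1.** Suppose $X$ and $Y$ are dependent given $\boldsymbol Z$, and both $Y\mid(X,\boldsymbol Z)$ and $X\mid(Y,\boldsymbol Z)$ have finite QPE rank. Then both conditional laws are tame, and both have index number at most three.

**Assumption 4.2.** For each cause $X_i$, there is a set $J$, consisting of $Y$ and three other causes, such that
$$\det\big[\partial_i^m\partial_j\log p\big]_{1\le m\le4,\ j\in J}\ne0\quad\text{at some point.}$$

**Corollary 4.3.** If $Y\mid\boldsymbol X$ has finite QPE rank and Assumption 4.2 holds, then $Y$ is the only variable whose QPE given all the others has finite rank.

The Wronskian of Chen et al. (2026a) excludes one specified basis, and its order grows with the size of that basis. Assumption 4.2 excludes all bases using derivatives of order at most five. It is an open condition, and it holds generically in the following sense.

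**Proposition 4.4.** Let $d\ge4$ and let $Y$ depend on $\boldsymbol X$. For almost every polynomial map $\boldsymbol h:\mathbb R^d\to\mathbb R^d$ of degree at most five, the density $p_{\boldsymbol X}(\boldsymbol x)\,p_{Y\mid\boldsymbol X}(y\mid\boldsymbol x+\boldsymbol h(\boldsymbol x))$ satisfies Assumption 4.2. Its QPE stays in the original span.

### 4.2 Orienting Edges

Call a node *heavy* if it has at least four parents. Its *family* consists of the node and its parents.

**Corollary 4.5.** Let a density factorize over Markov equivalent DAGs $\mathcal G$ and $\mathcal G'$, with every factor of finite QPE rank. Suppose the family of each heavy node of $\mathcal G$ satisfies Assumption 4.2. Then every edge into a heavy node of $\mathcal G$ has the same orientation in $\mathcal G'$.

## 5 Conclusion

For closed-form laws, and for all laws with algebraic or exponential-polynomial bases, a QPE of finite rank allows at most three indices. The rank of the conditional Fisher information thus gives a basis-free way to reject a candidate effect. Two limitations remain. We have not proved Theorem 3.4 for non-tame laws whose basis lies outside cases 2 and 3, although we conjecture that it holds and Section 4 does not need it. Also, the resulting criterion is a population statement, and it says nothing about effects with fewer than four causes.

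## References

- D. Cerveau, A. Lins Neto, F. Loray, J. V. Pereira, F. Touzet. Complex codimension one singular foliations and Godbillon–Vey sequences. *Moscow Math. J.* 7, 2007.
- Y. Chen, X. Sun, D. Du. Causal discovery via quantile partial effect. ICLR, 2026a. arXiv:2509.12981.
- Y. Chen et al. DAG-FM: A foundation model for causal discovery under heterogeneous causal mechanisms. arXiv:2607.11510, 2026b.
- D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. UAI, 1995.
- J. Gibbons, S. P. Tsarev. Conformal maps and reductions of the Benney equations. *Phys. Lett. A* 258, 1999.
- P. Hoyer, D. Janzing, J. Mooij, J. Peters, B. Schölkopf. Nonlinear causal discovery with additive noise models. NeurIPS, 2008.
- A. Immer et al. On the identifiability and estimation of causal location-scale noise models. ICML, 2023.
- B. Kang, D. Lee, E. Song, G. Park. Local Fisher information enables sparse causal discovery. arXiv:2610.04291, 2026.
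- K.-C. Li. Sliced inverse regression for dimension reduction. *JASA* 86, 1991.
- Z. Li et al. Hessian rank constraint for learning structure of nonlinear latent variable models. arXiv:2609.24241, 2026.
- S. Lie. Theorie der Transformationsgruppen I. *Math. Ann.* 16, 1880.
- T. Verma, J. Pearl. Equivalence and synthesis of causal models. UAI, 1990.
- J. Xi, H. Dance, P. Orbanz, B. Bloem-Reddy. Distinguishing cause from effect with causal velocity models. ICML, 2025.
- K. Zhang, A. Hyvärinen. On the identifiability of the post-nonlinear causal model. UAI, 2009.

## A Discussion on the Three-Index Theorem

### A.1 Proof of Proposition 3.2

Fix $\boldsymbol x$ and $\boldsymbol v\in\mathbb R^d$. Each of the conditions $\boldsymbol v^\top\boldsymbol I\boldsymbol v=0$ and $\boldsymbol v\cdot\nabla_{\boldsymbol x}\partial_y\log p\equiv0$ says that $\boldsymbol v\cdot\nabla_{\boldsymbol x}\log p_{Y\mid\boldsymbol X}$ is constant in $y$. This conditional score has mean zero, so it is constant exactly when it vanishes. That is equivalent to $\boldsymbol v\cdot\nabla_{\boldsymbol x}F\equiv0$, and hence to $\sum v_i\psi_i\equiv0$.

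By analyticity, the maximal dimension $r$ is attained on a dense open set. At a point of this set, choose $r$ levels whose quantile gradients are independent. Nearby, every quantile gradient lies in their span. Complete these $r$ quantiles to a coordinate system on a box. No quantile depends on the remaining coordinates. ∎

### A.2 Flat Systems

Let $\mathbb F$ be an algebraically closed field of characteristic zero, and let $L\supset\mathbb F$ be a field. Tensor products are over $\mathbb F$ and consist of finite sums. This is how finite rank enters the proof.

An *operator over $L$* is $\sigma=\xi+A$. Here $\xi$ is an $\mathbb F$-derivation of $L$, acting coefficientwise on $L((z))$, and $A\in L\otimes\mathbb F((z))\partial_z$ is the *vector part*. We write $\operatorname{ord}A$ for its order in $z$. Operators are closed under commutators:
$$[\xi+A,\eta+B]=[\xi,\eta]+\big(\xi B-\eta A+[A,B]\big).\tag{3}$$
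If $A$ and $B$ have distinct orders $a$ and $b$, then $[A,B]$ has order exactly $a+b-1$.

A *flat system* is a finite-dimensional $L$-space of operators that is closed under commutators and in which each operator is determined by its vector part.

Given a QPE of finite rank, take $\mathbb F=\mathbb C$ and $z=y-y_0$. Let $K$ be the fraction field of the complex-valued analytic functions of $\boldsymbol x$ on a box. Choose $r$ components $\psi_i$ that are independent over $K$. By (2), the corresponding operators $\partial_i+\psi_i\partial_z$ commute. They therefore span a flat system of dimension $r$ over $K$.

**Descent.** Let $L\subset K$ be fields, let $w\in L((z))$, and let $\xi+A$ be an operator over $K$. Any $L$-linear map $\epsilon:K\to L$ gives an operator $\epsilon\xi|_L+\epsilon(A)$ over $L$, whose value on $w$ is $\epsilon((\xi+A)w)$. Moreover, $A$ is a $K$-linear combination of the fields $\epsilon(A)$.

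Consequently, suppose that operators over $K$ with $n$ independent vector parts send $w$ to zero, or to a constant, or to a power series in $w$. Then so do $n$ operators over $L$ with independent vector parts. Several such conditions can be imposed at once. We can also require the vector parts to have their $z$-dependence in a fixed $\mathbb F$-space.

The key lemma degenerates a flat system to an ordinary Lie algebra.

**Lemma A.1.** Let $L=\mathbb F(w_1,w_2,\dots)$ have finite transcendence degree. Let $N$ be a flat system over $L$ with vector parts in $L\otimes W$, where $W\subset z^2\mathbb F[[z]]\partial_z$ is finite-dimensional. Suppose there are $\mathbb F$-linear maps $\lambda_j:W\to\mathbb F(w_1,\dots,w_{j-1})$, extended $L$-linearly, such that
$$\xi w_j=\lambda_j(A)\quad\text{for all }\xi+A\in N\text{ and all }j.$$
Then $\dim N\le1$.

*Proof.* Let $t_1,\dots,t_n$ be, in order, those $w_j$ that are transcendental over their predecessors. Put $P_0=\mathbb F$, and let $P_i$ be the field of Puiseux series in $1/t_i$ over $P_{i-1}$. These fields are algebraically closed, so $L$ embeds in $P_n$ over $\mathbb F(t_1,\dots,t_n)$. If $w_j=t_i$, its predecessors land in $P_{i-1}$.

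Let $\deg f\in\mathbb Q^n$ be the exponent of the leading monomial of $f$, in the lexicographic order with $t_n\gg\dots\gg t_1\gg1$. Taking the coefficient of degree zero is a ring homomorphism $f\mapsto\bar f$ from $\{\deg f\le0\}$ to $\mathbb F$.

The derivations $t_i\,\partial/\partial t_i$ act termwise and do not raise degrees. Derivations extend uniquely to algebraic extensions, so
$$\xi=\sum_i\frac{\xi t_i}{t_i}\;t_i\frac{\partial}{\partial t_i}\quad\text{on }L.$$
Suppose the coordinates of $A$ in a fixed basis of $W$ have degree at most zero. Then $\deg(\xi t_i/t_i)<0$, because the corresponding $\lambda_j$ maps $W$ into $P_{i-1}$. Hence $\xi$ strictly lowers every degree.

Consider the coordinate matrix of a basis of $N$, and choose a maximal minor of largest degree. Change basis so that this submatrix becomes the identity. By Cramer's rule, the new basis $\xi_a+A_a$ has all coordinates of degree at most zero, and the fields $\bar A_a\in W$ are independent. By (3),
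$$\xi_aA_b-\xi_bA_a+[A_a,A_b]=\sum_c\gamma_cA_c\qquad(\gamma_c\in L).$$
Extend the basis of $W$ to one of $W+[W,W]$. The left side has coordinates of degree at most zero, and the $\gamma_c$ are among these coordinates. Its first two terms have negative degree. Thus $[\bar A_a,\bar A_b]=\sum_c\bar\gamma_c\bar A_c$.

The $\bar A_a$ therefore span a Lie subalgebra of $z^2\mathbb F[[z]]\partial_z$ of dimension $\dim N$. If this dimension were at least two, its largest order $b$ and another order $a\ge2$ would give an element of order $a+b-1>b$, a contradiction. ∎

### A.3 Proof of Theorem 3.4 for Tame Laws

Choose an equation $P=0$ for $u$ of least order $m$, and then of least degree. The function $\partial P/\partial u^{(m)}$, evaluated at $u$, is not identically zero. Choose $y_0$ so that it is nonzero as a function of $\boldsymbol x$ at $y=y_0$, and write $u=\sum_nu_n(\boldsymbol x)z^n$.

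Differentiate $P=0$ repeatedly at $y_0$. This expresses every $u_n$ rationally in $u_0,\dots,u_m$ and the finitely many functions $a(\boldsymbol x)$ occurring in $P$. So $L=\mathbb C(u_0,u_1,\dots)$ has finite transcendence degree.

Let $T$ consist of all operators over $L$ that annihilate $u$. It is closed under commutators. Since $\xi u=-Au$ and $u_1\ne0$, each of $\xi$ and $A$ determines the other, and $\operatorname{ord}A\ge0$. The derivations of $L$ form a finite-dimensional space, so $T$ is a flat system. The operators $\partial_i+\psi_i\partial_z$ annihilate $u$, so descent gives $\dim T\ge r$.

The operators with $\operatorname{ord}A\ge2$ form a flat system $N$ of codimension at most two in $T$. For $A=\sum_{l\ge2}a_lz^l\partial_z$,
$$\xi u_n=-\sum_{l=2}^{n}(n-l+1)\,a_l\,u_{n-l+1}.$$
Lemma A.1 gives $\dim N\le1$. Hence $r\le3$. ∎

### A.4 Proof of Theorem 3.4 for Exponential-Polynomial Bases

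Let $E$ be the $K$-span of the $\psi_i$. Normalize exponents by $q(0)=0$, so that the functions $y^je^q$ are linearly independent. Let $\Lambda$ be the set of exponents occurring in $E$, and let $n_q$ be the largest degree of a polynomial multiplying $e^q$. By (2), brackets of elements of $E$ obey the same restrictions on exponents and degrees.

Suppose first that $\Lambda\subset\{0\}$. If a degree $m<n_0$ occurs in $E$, then $n_0+m-1\le n_0$. So the only possible degrees are $n_0$, $1$ and $0$, and $\dim E\le3$.

Otherwise, give the additive group of exponents a total order for which $q_+=\max\Lambda>0$. We use the identity
$$[Pe^{q_+},Re^q]=\big(PR'-P'R+PR\,(q-q_+)'\big)e^{q_++q}.\tag{4}$$
Since $2q_+\notin\Lambda$, the coefficients of $e^{q_+}$ in elements of $E$ are all proportional. The subspace $E_+$ on which this coefficient vanishes therefore has codimension one.

Let $Re^q$ be the top term of a nonzero element of $E_+$. Bracket that element with one whose top term is $Pe^{q_+}$, where $\deg P=n_{q_+}$. The polynomial in (4) is nonzero and has degree $n_{q_+}+\deg R+\deg(q-q_+)'$. Hence $q\le0$. If $q=0$, then $R$ is constant and $q_+$ is linear. So the subspace $E_-$ of elements with only negative exponents has codimension at most two in $E$.

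If $\min\Lambda\ge0$, then $E_-=0$. Otherwise the same argument with the order reversed gives a hyperplane of $E$ with no negative exponents, so $\dim E_-\le1$. In both cases $\dim E\le3$. ∎

*Proof of Corollary 3.5.* Choose the order so that all Gaussian exponents are positive. If one of them occurs, then $q_+$ is quadratic and no exponent is negative. The argument above gives $E_+=0$. ∎

### A.5 Proof of Theorem 3.4 for Algebraic Bases

The fields $\phi_j\partial_y$ are rational vector fields on a smooth projective curve $C$. It suffices to show, over any $\mathbb F$, that a flat system $T$ with vector parts in $L\otimes\operatorname{Der}_{\mathbb F}\mathbb F(C)$ has dimension at most three. Its operators act on $L(C)$, and on $L((z))$ for a local parameter $z$ at any point of $C$. The plan is to attach a power series to each pole and show that, in a minimal counterexample, these series can replace $u$ in Section A.3.

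For $s\in C(\mathbb F)$, let $D(s)=-\min_T\operatorname{ord}_sA$. This defines a divisor $D$. The vector parts lie in $L\otimes V$, where $V=H^0(C,\mathcal T_C(D))$ and $\mathcal T_C$ is the tangent bundle. Put $\delta=\deg\mathcal T_C(D)$, which is positive when $\dim V\ge2$.

Suppose a system with $\dim T\ge4$ exists, and choose $(\mathbb F,C,L,T)$ with $\delta$ minimal. The set of poles $S=\{s:D(s)\ge1\}$ is nonempty, because the regular vector fields on $C$ have dimension at most three.

**Step 1: a normal series at each pole.** Fix $s\in S$ and put $e=e_s=D(s)+1$. Call a series *normal* if it has the form
$$w=z^e+\sum_{j>e,\ e\nmid j}w_jz^j.$$
An operator *respects* $w$ if $(\xi+A)w=g(w)$ for some power series $g$. Such operators preserve $L[[w]]$, so they are closed under commutators. Since $\xi w=O(z^{e+1})$, they satisfy
$$\operatorname{ord}A=1-e\quad\text{or}\quad\operatorname{ord}A\ge1.\tag{5}$$

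Let $\theta_s$ be the coefficient of $z^{1-e}\partial_z$ in $A$. For $\operatorname{ord}A\ge1-e$, compare coefficients of $z^j$ in $(\xi+A)w=g(w)$. Those with $e\mid j$ determine $g$. The others read
$$\xi w_j+(j+e)\,\theta_s\,w_{j+e}=\lambda_j(A)\qquad(e\nmid j),\tag{6}$$
with $w_j=0$ for $j<e$. Here $\lambda_j$ is linear in the Laurent coefficients of $A$ and polynomial in the $w_l$ with $l<j+e$. Only $l\le j$ occur if $\operatorname{ord}A\ge1$, and only $l<j$ occur if $\operatorname{ord}A\ge2$.

Choose $\sigma_0\in T$ with $\theta_s\ne0$. Solving (6) recursively shows that it respects exactly one normal series $w=w^s$. We claim that all of $T$ respects $w$.

First, an element of $T$ with $\theta_s=0$ has order at least one. Otherwise its commutator with $\sigma_0$ would have order below $1-e$. Now write $\sigma w=g_\sigma(w)+\rho_\sigma$, where $\rho_\sigma$ contains no exponent divisible by $e$. Suppose some $\rho_\sigma$ is nonzero, and choose $\sigma$ to minimize its order $j$. Subtracting a multiple of $\sigma_0$, we may assume $\theta_s(\sigma)=0$, so $j>e$. Then
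$$\sigma_0\sigma w=\sigma\sigma_0w+[\sigma_0,\sigma]w\in L[[w]]+z^jL[[z]].$$
Hence $\sigma_0\rho_\sigma$ lies in this space as well. But its order is $j-e$, which is less than $j$ and not divisible by $e$. This is impossible, and the claim follows.

**Step 2: each block of poles is determined by the others.** For $I\subset S$, let $L_I$ be generated over $\mathbb F$ by the coefficients of the $w^s$ with $s\in I$. Let $T_I$ consist of the operators over $L_I$ that respect these series and have vector part in $L_I\otimes V$. By (6), the vector part determines the operator. By descent, the vector parts of $T$ are combinations of those of $T_I$.

The space $T_S$ is closed under commutators. At points of $S$ this follows from (5). Elsewhere it holds because commutators preserve nonnegative lower bounds on orders. We may therefore replace $(L,T)$ by $(L_S,T_S)$.

Partition $S$ into *blocks*, putting two poles together when their linear forms $\theta_s$ on $T$ are proportional. Write $\theta_b$ for a representative form of block $b$. We claim that
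$$L=L_{S\setminus b}\quad\text{for every block }b.\tag{7}$$

Put $T'=T_{S\setminus b}$, and let $T_0\subset T'$ consist of the operators whose vector parts vanish at every point of $b$. By (5) and descent, $\dim T_0\ge3$ and $T_0\ne T'$. Pass from $T'$ to $T_0$ in stages, at each stage raising the lower bound on the order at one point of $b$ by one. Each stage lowers the dimension by at most one. So some space $T_1$ in this chain satisfies $\dim T_1/T_0=1$.

By (3), commutators with $T_0$ preserve the order bounds at $b$. The bounds at other points are preserved as they were for $T_S$. Thus $[T_0,T_1]\subset T_1$. Since the quotient has dimension one, $T_1$ is a flat system of dimension at least four. Minimality of $\delta$ means that no bound was raised, so $T_1=T'$.

Step 1 now gives, for each $s\in b$, a normal series over $L_{S\setminus b}$ respected by $T'$. By (6), each operator of $T$ restricts on $L_{S\setminus b}((z))$ to an $L$-linear combination of operators of $T'$. So $T$ respects this series too. By uniqueness it equals $w^s$, which proves (7).

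**Step 3: $L$ has finite transcendence degree.** Let $\Omega$ be the space of Kähler differentials of $L/\mathbb F$, whose dimension is the transcendence degree. A derivation acts on it by $\xi(g\,df)=(\xi g)\,df+g\,d(\xi f)$. For each block $c$, put
$$\Omega_c^m=\operatorname{span}_L\{dw_j^s:s\in c,\ j\le me_s\},\qquad\Omega^m=\sum_c\Omega_c^m.$$

Choose $\sigma_0\in T$ with every $\theta_c$ nonzero. For each block $b$, choose $\sigma_b\in T$ with $\theta_c(\sigma_b)=0$ exactly when $c=b$. Choose $m_0\ge2$ so that $\Omega^{m_0}$ contains the differentials of the coordinates of all their vector parts. For each of these operators and each $m\ge m_0$, equation (6) gives:

- if $\theta_c=0$, then $\xi\Omega_c^m\subset\Omega_c^m+\Omega^{m_0}$;
- if $\theta_c\ne0$, then $\xi\Omega_c^m$ and $\Omega_c^m+\Omega^{m_0}$ together span $\Omega_c^{m+1}+\Omega^{m_0}$.

For $m>m_0$, let $G^m=\Omega^m/\Omega^{m-1}$, let $G_c^m$ be the image of $\Omega_c^m$ in it, and let $H_b^m=\sum_{c\ne b}G_c^m$. Each chosen operator induces an $L$-linear map $G^m\to G^{m+1}$. This map kills $G_c^m$ if $\theta_c=0$, and sends it onto $G_c^{m+1}$ otherwise. Using $\sigma_0$, we see that the dimensions of all these spaces are nonincreasing in $m$. They are therefore constant from some $m_1>m_0$ onward.

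Fix $b$. For $m\ge m_1$, the operator $\sigma_b$ maps $H_b^m$ bijectively to $H_b^{m+1}$ and kills $G_b^m$. Thus $G_b^m\cap H_b^m=0$. Now put
$$\Theta^m=\Omega^{m_1-1}+\sum_{c\ne b}\Omega_c^m\qquad(m\ge m_1-1).$$
The operator $\sigma_b$ maps $\Theta^m/\Theta^{m-1}$ onto $\Theta^{m+1}/\Theta^m$. The natural surjection $\Theta^m/\Theta^{m-1}\to H_b^m$ is bijective at $m=m_1$. Comparing dimensions, it is bijective for all $m\ge m_1$. In other words, $\Theta^m\cap\Omega^{m-1}=\Theta^{m-1}$.

By (7), the spaces $\Theta^m$ exhaust $\Omega$. It follows that $\Omega^{m_1}=\Theta^{m_1}$. Hence $G^{m_1}=H_b^{m_1}$, and so $G_b^{m_1}=0$. This holds for every $b$. Thus $G^m=0$ for all $m\ge m_1$, and $\Omega$ is finite-dimensional.

**Step 4: a quotient curve.** Fix $s\in S$ and put $w=w^s$. Let $\mathfrak g$ be the Lie algebra of rational vector fields on $C$ that are regular outside $S$. Let $\widehat T$ consist of the operators over $L_{\{s\}}$ that respect $w$ and have vector part in $L_{\{s\}}\otimes\mathfrak g$. It is closed under commutators and has dimension at least four.

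Suppose $\widehat T$ were finite-dimensional. By (5), its elements of order at least two at $s$ would form a flat system of dimension at least two. By (6) and Step 3, this contradicts Lemma A.1. So $\widehat T$ is infinite-dimensional. By Step 3, so is its subspace $\mathfrak h$ of operators with $\xi=0$.

Extend scalars and derivations to an algebraic closure $K$ of $L$, and put $R=K(C)\cap K((w))$. This field contains the ratios of elements of $\mathfrak h$, but it does not contain $z$. Hence $R=K(C')$ for a finite map $\pi:C_K\to C'$ of degree at least two. Both $T$ and $\mathfrak h$ preserve $R$.

Let $S'$ be the set of points of $C'$ whose whole fibre lies in $S$. Elements of $\mathfrak h$ are pullbacks of vector fields that are regular outside $S'$. Since $\mathfrak h$ is infinite-dimensional, $S'$ is nonempty. Two cases remain.

**Step 5: $C'$ has positive genus, or $|S'|\ge2$.** Let $\operatorname{tr}:K(C)\to R$ be the normalized trace. For $\xi+A\in T$, the derivation $A^\circ=(1-\operatorname{tr})A|_R$ is a rational section of $\pi^*\mathcal T_{C'}$. Since $\xi+A$ preserves $R$,
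$$A^\circ f=-(1-\operatorname{tr})\,\xi f\qquad(f\in R).$$

Take $f$ to be a local parameter at a point of $C'$. Then $\xi f$ is regular on the fibre, because $\xi$ preserves every local ring of $C_K$. Over $S'$, even $\xi f/f$ is regular, because $\xi$ acts coefficientwise at points defined over $\mathbb F$. So $A^\circ$ is a global section of $\pi^*(\mathcal T_{C'}(-S'))$.

The bundle $\mathcal T_{C'}(-S')$ either has negative degree or is trivial. In the trivial case, $A^\circ$ takes values in $R$ and has trace zero. In both cases $A^\circ=0$. Thus $A$ and $\xi$ separately preserve $R$.

Let $\mathbb F_1\subset K$ be the field of common constants of these derivations $\xi$. It is algebraically closed. Let $U\subset K\otimes V$ be the smallest subspace that contains all vector parts of $T$ and is stable under every $\xi$. Its elements preserve $R$. Its reduced echelon basis is annihilated by every $\xi$, and so lies in $\mathbb F_1\otimes V$.

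These basis fields preserve $R\cap\mathbb F_1(C)$, which contains their ratios and omits $z$. They therefore descend to a curve $C_1$ over $\mathbb F_1$, along a map of degree at least two. The line bundle they generate on $C_1$ pulls back into $\mathcal T_C(D)$. So $T$ becomes a counterexample on $C_1$ of degree at most $\delta/2$, contradicting minimality.

**Step 6: $C'=\mathbb P^1$ and $S'=\{\infty\}$.** Now $\pi$ is a function with all its poles in $S$. Expand it at one of them. After an affine change of $\pi$,
$$\pi=z^{-m}(1+\pi_1z+\pi_2z^2+\cdots),\qquad\pi_m=0.$$

For $\sigma\in T$, the function $\sigma\pi\in K(\pi)$ is regular outside $S$. It is therefore a polynomial in $\pi$. Let $n$ be the largest degree of these polynomials. If a degree $l$ with $2\le l<n$ also occurred, a commutator would have degree $n+l-1>n$. So the operators that send $\pi$ to a constant have codimension at most two in $T$.

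Let $N$ consist of the operators over $L_\pi=\mathbb F(\pi_1,\pi_2,\dots)$ that have vector part in $L_\pi\otimes\mathfrak g$ and satisfy
$$\xi\pi+A\pi=\beta\quad\text{for some }\beta\in L_\pi.$$
It is closed under commutators, and descent gives $\dim N\ge2$. The pair $(\xi,\beta)$ determines $A$, and $L_\pi\subset K$ has finite transcendence degree. Hence $N$ is finite-dimensional.

The equation forces $\operatorname{ord}A\ge2$. For $j\ne m$, its coefficient of $z^{j-m}$ expresses $\xi\pi_j$ as a linear form in $A$ with coefficients in $\mathbb F(\pi_1,\dots,\pi_{j-1})$. Also $\xi\pi_m=0$. Lemma A.1 now gives $\dim N\le1$, a contradiction. ∎

### A.6 Proof of Corollary 3.6

Choose $y_1,\dots,y_4$ so that $\Phi(\boldsymbol x)=(F(y_j\mid\boldsymbol x))_{j\le4}$ has rank four somewhere. On a four-dimensional slice, $\Phi$ maps some compact set $B_0$ diffeomorphically onto a closed ball, whose radius we call $4\varepsilon$. Put $B=B_0\times\{y_1,\dots,y_4\}$.

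If $\sup_B|F-\tilde F|<\varepsilon$, the corresponding map $\tilde\Phi$ is within $2\varepsilon$ of $\Phi$. By Brouwer's theorem, $\tilde\Phi(B_0)$ contains the concentric ball of radius $2\varepsilon$. But $\tilde\Phi$ has rank at most three everywhere, so its image has measure zero by Sard's theorem. This is a contradiction. ∎

### A.7 The Bound Is Attained

**Example A.2 (Unbounded Rank).** For $x_2,x_3>0$ and standard normal $U$, let
$$Y=x_1+x_2\,U\,(1+x_3U^{2m})^{-1/(2m)}.$$
With $t=(y-x_1)/x_2$, the QPE on the interior of the support is $\big(1,\ t,\ -x_2t^{2m+1}/(2m)\big)$. As $\boldsymbol x$ varies, these functions span all polynomials of degree at most $2m+1$. Hence $k=2m+2$ and $r=3$, and all three hypotheses of Theorem 3.4 hold.

**Example A.3 (Full Support).** Fix $a_1,\dots,a_n>0$. For $c\in\mathbb R$ and distinct nonzero $\zeta_j$ in the unit disc, let $F$ be the standard normal CDF evaluated at
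$$u=c+\sum_{j=1}^na_j\big(y+2\arg(1-\zeta_je^{-\mathrm iy})\big).$$
Then $u'=P/\prod_j|e^{\mathrm iy}-\zeta_j|^2$, where $P>0$ is a trigonometric polynomial of degree at most $n-1$. Fixing $P$ up to a scalar imposes $2n-2$ conditions on $2n+1$ real parameters. Let $\boldsymbol x$ be local coordinates on a generic level set, which has dimension at least three.

Each $\psi_i$ is a trigonometric polynomial of degree at most $n$ divided by the fixed $P$, so the QPE rank is finite. The parameter derivatives of $u$ are independent, as their complex poles show. Thus $r\ge3$, and Theorem 3.4 gives equality.

## B Discussion on Identifiability

### B.1 Proof of Theorem 4.1

Put $\ell=\log p$. Let $v=\sum_{j\le k}c_j(x,\boldsymbol z)\phi_j(y)$ be the $x$-component of the QPE of $Y$. Let $\tilde v$ be the $y$-component of the QPE of $X$. Conditional dependence gives $\tilde v\not\equiv0$. By (1),
$$\ell_x+v\ell_y+v_y=\alpha(x,\boldsymbol z),\qquad \ell_y+\tilde v\ell_x+\tilde v_x=\beta(y,\boldsymbol z).\tag{8}$$

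We first show that $v\tilde v\not\equiv1$. Suppose otherwise. Fix $\boldsymbol z$ and make both margins uniform, which leaves $v\tilde v$ unchanged. For the resulting copula $H$, we have $v=-H_{xx}/H_{xy}$ and $\tilde v=-H_{yy}/H_{xy}$. The level sets of $H_x$ and of $H_y$ are the quantile curves in the two directions. They are connected, and $v\tilde v=1$ makes the two families coincide.

Thus $H_y=h(H_x)$ for some function $h$, and $v=-1/h'(H_x)$ is constant along each curve. Each curve is then a line segment projecting onto $(0,1)$ in both coordinates. It must be one of the two diagonals, which is impossible for infinitely many distinct curves.

Let $\mathcal C$ be the field generated by the analytic functions of $x$ alone and those of $(y,\boldsymbol z)$ alone. It is stable under $\partial_x$ and $\partial_y$. It contains $\beta$ and the $\phi_j$, and it contains $\tilde v$ because the reverse rank is finite. Since $1-v\tilde v\not\equiv0$, solving (8) gives
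$$\ell_x\in\mathcal C(\alpha,c_1,\dots,c_k).$$
This field is stable under $\partial_y$. Hence $\mathcal K=\mathcal C(\partial_y^n\ell_x:n\ge0)$ has transcendence degree at most $k+1$ over $\mathcal C$.

Differentiating the second equation of (8) in $x$ gives
$$\tilde v\,\ell_{xx}=-\ell_{xy}-\tilde v_x\ell_x-\tilde v_{xx}.$$
So $\ell_{xx}\in\mathcal K$, and therefore $\mathcal K$ is stable under $\partial_x$ too. It follows that $\ell_x$ satisfies an algebraic differential equation in $x$ over $\mathcal C$.

For $F=F_{X\mid Y,\boldsymbol Z}$ we have $\ell_x=\partial_x^2F/\partial_xF$, so this conditional law is tame. Theorem 3.4 bounds its index number by three. The other direction is symmetric. ∎

### B.2 Remaining Proofs for Section 4

*Proof of Corollary 4.3.* The determinant in Assumption 4.2 is the Wronskian, in $x_i$, of the four functions $\partial_i\partial_j\log p$. By Proposition 3.2, $X_i$ has index number at least four given the other variables. The column belonging to $Y$ is nonzero, so $X_i$ and $Y$ are conditionally dependent. Theorem 4.1 then excludes finite QPE rank for $X_i$. ∎

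*Proof of Proposition 4.4.* The claim about the span is the chain rule. Choose $l$ and $(\boldsymbol x^0,y^0)$ so that $g=\partial_l\log p_{Y\mid\boldsymbol X}$ and $g'$ are both nonzero there. Fix $i$ and $J$, and let $M(\boldsymbol h)$ be the matrix of Assumption 4.2 at this point. At $\boldsymbol h=0$, perturbing $h_l$ by $f$ changes the entry $(m,j)$ to first order by $\partial_i^m\partial_j(gf)$.

Put $\boldsymbol t=\boldsymbol x-\boldsymbol x^0$. Assign $f=t_i^m$ to the entry $(m,Y)$, and $f=t_i^mt_j$ to each other entry $(m,j)$. Order the entries by column, with $Y$ first, and then by increasing $m$. Each perturbation changes its own entry by $m!\,g'$ or $m!\,g$, and changes no earlier entry. Thus $M$ is a submersion at zero. So $\det M$ is a nonzero analytic function of $\boldsymbol h$, and its zero set is null. Taking the union over $i$ finishes the proof. ∎

*Proof of Corollary 4.5.* Markov equivalent DAGs have the same skeleton and v-structures (Verma & Pearl, 1990). Write $\operatorname{fa}$ and $\operatorname{fa}'$ for families in $\mathcal G$ and $\mathcal G'$. Suppose an edge $X\to H$ into a heavy node is reversed. Choose such an $X$ as late as possible in a fixed causal order of $\mathcal G'$. Let $\mathcal R$ be the set of children of $X$ in $\mathcal G$ that are parents of $X$ in $\mathcal G'$.

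For a heavy $W\in\mathcal R$, the choice of $X$ implies that every other parent of $W$ in $\mathcal G$ precedes $X$ in that order. Each such parent is adjacent to $X$, since otherwise a v-structure would be lost. Hence $\operatorname{fa}(W)\subset\operatorname{fa}'(X)$.

Let $Y$ be the last element of $\mathcal R$ in a causal order of $\mathcal G$. Every other parent $Z$ of $X$ in $\mathcal G'$ is adjacent to $Y$, since otherwise a v-structure would be created. An edge $Y\to Z$ in $\mathcal G$ would force $X\to Z$, contradicting the choice of $Y$. Hence $\operatorname{fa}'(X)\subset\operatorname{fa}(Y)$.

It follows that $\operatorname{fa}(H)\subset\operatorname{fa}(Y)$. So $Y$ is heavy and $\operatorname{fa}(Y)=\operatorname{fa}'(X)$. Within this family, both $X$ and $Y$ have finite QPE rank given the rest, which contradicts Corollary 4.3. ∎

## C Related Works

**Causal discovery.** Chen et al. (2026a) introduced the multivariate finite-span assumption, building on the causal velocity of Xi et al. (2025). Chen et al. (2026b) use the same Wronskian framework for graphs that mix classical FCMs. Kang et al. (2026) order additive noise models by the magnitude of a local Fisher information. Li et al. (2026) use the pointwise rank of cross-Hessians to count latent variables. The index number is a local, nonlinear form of the structural dimension in sufficient dimension reduction (Li, 1991). There a small dimension is assumed, whereas here it is derived. The proof of Corollary 4.5 adapts the covered-edge argument of Chickering (1995).

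**Vector fields and foliations.** Equation (2) says that the Taylor coefficients in $y$ of $-\sum_i\psi_i\,dx_i$ form, up to factorials, a Godbillon–Vey sequence. A polynomial basis corresponds to a sequence of finite length. For this case the bound follows from Lemma 2.3 of Cerveau et al. (2007), whose leading-degree argument we reuse in Section A.4 and in Step 6. Theorem 3.4 treats infinite sequences that span a finite-dimensional space. The order count that ends Lemma A.1 is the classical one behind Lie's theorem. The analysis at poles in Section A.5, and Example A.3, were suggested by the description of families of conformal maps through their critical values in Gibbons & Tsarev (1999).
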